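# Forgetting Time of Zero-Attracting LMS with Weak Attraction and White Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transient analyses of the zero-attracting least-mean-square (ZA-LMS) algorithm describe how its moments converge. This work examines how long an individual run remembers its initialization. We compare two runs of length $L$ fed with the same i.i.d. standard Gaussian regressors and noise. The step size is $\eta/L$ with $0<\eta<2$, the initial errors are bounded, and the regularization parameter $\lambda$ lies between $1/L$ and $O(L^{-1/2})$. For every system, the runs merge almost surely, and their forgetting time is at most of order $e^{C\lambda^2L^2}L\log L$ in probability. If a fixed fraction of the taps is zero and the initial difference is not too close to a certain lattice, it is at least $Le^{c\lambda^2L^2}$ with probability $1-Ce^{-c\lambda^2L^2}$. In this setting, polynomial-time forgetting is therefore lost at $\lambda\asymp\sqrt{\log L}/L$, where the learning curve is still asymptotically that of plain LMS.

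## I. Introduction

Many systems met in channel estimation and echo cancellation have few significant taps. ZA-LMS exploits this by adding a subgradient step for the $\ell_1$-norm to the LMS update [1]. Its mean and mean-square behavior was studied in [2], [3], and by Chen, Richard, Song and Brie [4] under a pairwise Gaussian assumption. The limiting weight distribution of long filters with Lipschitz attractors was derived in [5].

These works concern the law of one run. Two runs on the same data raise a different question: when do they produce the same weights? This matters whenever a filter must be reproduced, as in a backward-adaptive decoder. For LMS, both transients have the same time scale. For ZA-LMS, the update has the same Jacobian as LMS almost everywhere, but it is discontinuous.

Nonsmooth stochastic gradient methods are known to be unstable on specially constructed losses [6]. General criteria for synchronization by common noise are given in [7]. Closest to the present work is *stable chaos*: exponentially long transients in linearly stable, discontinuous systems, studied mainly by simulation [8], [9]. The idea that a small difference is reset to a large one with probability proportional to its size comes from that literature. We are not aware of a published determination of the forgetting time of ZA-LMS.

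The main difficulty is that sign disagreements between the runs are rare events, and all taps are coupled through the error signal. For white Gaussian regressors and weak attraction, we obtain upper and lower bounds whose exponents agree up to a constant. No distribution is assumed for the weights.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $u_{n,i}$ is entry $i$ of $u_n$. The data before time $n$ generate $\mathcal F_n$, and $\mathbb E_n$ is the corresponding conditional expectation. The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters, never on $L$, $\lambda$ or $w^\star$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cL}$. We take $L$ large and omit integer parts.

## II. Problem formulation and ZA-LMS

The data follow the model $y_n=x_n^\top w^\star+z_n$ with $w^\star\in\mathbb R^L$. The ZA-LMS recursion is

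$$w_{n+1}=w_n+\mu e_nx_n-\rho\,\mathrm{sgn}(w_n),\qquad e_n=y_n-x_n^\top w_n,\qquad \rho=\mu\lambda .$$

Let $w_n'$ be a second run on the same data. The *forgetting time* is the last time at which the runs differ by more than one attraction step:

$$T=\sup\{n:\|w_n'-w_n\|>\rho\},\qquad \sup\emptyset=0 .$$

## III. Forgetting time of ZA-LMS

### A. Statistical assumptions

- **A1:** The $x_n\sim\mathcal N(0,I_L)$ and $z_n\sim\mathcal N(0,1)$ are all independent.
- **A2:** $\mu=\eta/L$ and $1/L\le\lambda\le\gamma/\sqrt L$, where $\eta\in(0,2)$ and $\gamma>0$ are fixed.
- **A3:** The initial vectors are deterministic and lie within a fixed distance $B$ of $w^\star$.

Other variances reduce to A1 by rescaling, with $\mu\sigma_x^2$ and $\lambda/(\sigma_x\sigma_z)$ in place of $\mu$ and $\lambda$. We write $\Lambda=\lambda L$.

### B. Main result

**Theorem 1.** *Assume A1–A3 and $L\ge C$.*

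*(i) For every $w^\star$, almost surely the signs of the two runs eventually agree and $w_n'-w_n\to0$. For every $t\ge1$,*
$$\mathbb P\{T>t\,e^{C\Lambda^2}L\log L\}\le 1/t+1/L .$$

*(ii) Fix $\alpha,\beta>0$. Suppose that at least $\alpha L$ entries of $w^\star$ are zero and that $\mathrm{dist}(w_0'-w_0,\rho\mathbb Z^L)\ge\beta\lambda^2$. Then, with probability at least $1-Ce^{-c\Lambda^2}$, we have $T\ge Le^{c\Lambda^2}$ and*
$$\|w_n'-w_n\|\ge c\lambda^2\quad\text{for all }n\le Le^{c\Lambda^2}.$$

The lattice condition holds for any perturbation of norm at least $\beta\lambda^2$ whose entries are at most $\rho/2$ in modulus. For small enough $\beta$, it also holds w.o.p. for independent Gaussian entries with standard deviation at least $\rho$.

### C. Dynamics of the difference

Define
$$v_n=w_n-w^\star,\qquad a_n=w_n/\mu,\qquad u_n=(w_n'-w_n)/\rho,\qquad d_n=x_n^\top u_n,$$
$$s_n=\mathrm{sgn}(a_n+\lambda u_n)-\mathrm{sgn}(a_n),\qquad t_n=u_n-s_n,\qquad a^\circ=a-\lambda\,\mathrm{sgn}(a).$$
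Then
$$a_{n+1}=a_n^\circ+e_nx_n,\qquad u_{n+1}=t_n-\mu d_nx_n. \tag{1}$$
Given $\mathcal F_n$, the error $e_n$ is centered Gaussian with variance $\kappa_n^2=1+\|v_n\|^2$.

For $n\ge1$, almost surely no weight is zero. We say that tap $i$ is *kicked* at time $n$ if $s_{n,i}\ne0$. In that case $s_{n,i}=2\,\mathrm{sgn}(u_{n,i})$ and $|a_{n,i}|\le\lambda|u_{n,i}|$. The kick is *small* if $|u_{n,i}|\le2$. Since $\mathbb E(I-\mu xx^\top)^2=(1-2\mu+\mu^2(L+2))I$, expanding the squares gives
$$\mathbb E_n\|v_{n+1}\|^2\le(1-c/L)\|v_n\|^2+C/L, \tag{2}$$
$$\mathbb E_n\|u_{n+1}\|^2\le(1-c/L)\|u_n\|^2+4\,\#\{\text{small kicks at time }n\}\quad(n\ge1). \tag{3}$$

The following heuristic, which is not used in the proofs, explains the exponent. Apply the sign-correlation formula of [4, Lemma 2] to the same tap in the two runs. It predicts about $\lambda\|u_n\|$ kicks per step, so (3) balances at $\|u_n\|^2\asymp\Lambda^2$. The runs can merge only if about $\Lambda^2$ expected kicks all fail to occur.

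Put $Y_n=\mu\sum_{k<n}d_kx_k$ and $\bar Y_{n,i}=\max_{k\le n}|Y_{k,i}|$. For $n\ge1$,
$$\max(|u_{n,i}|,|t_{n,i}|)\le|t_{0,i}|+2\cdot\mathbf 1\{\text{tap }i\text{ has a small kick in }[1,n]\}+2\bar Y_{n,i}. \tag{4}$$
To bound these quantities from above, go back to the last time $k\ge1$ with $u_{k,i}\le0$, or to time $0$ if there is none. Later kicks push downward, and for $k\ge1$ we have $t_{k,i}\le0$ unless there is a small kick. The bound from below is symmetric.

We need two concentration lemmas. They may be started at any stopping time. When they require a bound on the state, we apply them to the process stopped when that bound first fails.

Call an $\mathcal F_{n+1}$-measurable variable $X_n$ *tame* if $|X_n|\le C(1+\|G_n\|^2)(1+\|x_n\|^2/L)$, where $G_n$ lists boundedly many variables, each conditionally centered Gaussian with bounded variance.

**Lemma 1.** *Let $X_n$, $n<4L$, be tame, and let $1\le K\le CL$. Let $\omega_n\in[0,C/K]$ be $\mathcal F_n$-measurable with $\sum\omega_n\le C$. For fixed $\delta>0$,*
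$$\mathbb P\Big\{\max_m\Big|\sum_{n<m}\omega_n(X_n-\mathbb E_nX_n)\Big|>\delta\Big\}\le Ce^{-cK}.$$

See Appendix A. With $\omega_n=1/L$, the lemma and (2) give $\|v_n\|^2\le e^{-cn/L}\|v_0\|^2+C$ w.o.p. for $n\le L$, where the additive constant does not depend on $B$. After increasing $B$, we thus have w.o.p.
$$\|v_0\|\le B+1\ \Longrightarrow\ \max_{n\le L}\|v_n\|\le2B\ \text{ and }\ \|v_L\|\le B. \tag{5}$$

**Lemma 2.** *Let $cL\le m\le L$. Let $g_n$ be scalars such that $(g_n,x_n)$ is centered Gaussian given $\mathcal F_n$, and put $r_n=\mathbb E_n[g_nx_n]/(\mathbb E_ng_n^2)^{1/2}$, with $0/0=0$. Let $D_n$ be $\mathcal F_n$-measurable diagonal matrices with entries in $[-1,1]$. Suppose that $\|D_nr_n\|\le\chi$ and that at most $K$ diagonal positions are ever nonzero. Fix $S>0$. Outside an event of probability $e^{-K}+Ce^{-cL}$, the inequality $\sum_{n<m}g_n^2\le S$ implies*
$$\sum_i\max_{n\le m}\Big(\sum_{k<n}g_k[D_kx_k]_i\Big)^2\le CS(K+\chi^2m),$$
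*where this last $C$ is absolute.*

See Appendix B. The value $\chi=1$ is always admissible.

### D. Lower bound

Kicks can change $\|u_n\|$ abruptly. We therefore follow a quantity that they leave unchanged:
$$\Psi_n=\sum_i(1-\cos\pi t_{n,i}),\qquad 2\,\mathrm{dist}(t_n,2\mathbb Z^L)^2\le\Psi_n\le5\,\mathrm{dist}(t_n,2\mathbb Z^L)^2 .$$

**Lemma 3.** *There is $\delta>0$ with the following property. If $1\le N\le\delta L$ and $\|u_n\|\le L^3$, then w.o.p. $\Psi_{n+1}\le N$ implies*
$$\Psi_{n+1}\ge\Big(1-\frac{10g_n^2}{L}\Big)\Psi_n+\frac{\eta^2d_n^2}{2L},$$
*where $g_n$ is standard Gaussian given $\mathcal F_n$.*

The next lemma makes $K$ selected taps independent, at a cost that depends on $K$ rather than $L$. A *zero tap* is an index with $w_i^\star=0$.

**Lemma 4.** *There is $\tau_0>0$ with the following property. Fix $\tau\le\tau_0$ and let $K\le L/128$. During $\tau L$ steps, let an adapted rule tag at most $K$ zero taps, each at a time when $|a_{n,i}|\le\sqrt L$. Then there are a law $\mathbb Q$ and a $\sigma$-field $\mathcal G$, which determines all the $e_n$, such that:*

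*(a) Under $\mathbb Q$, the $j$th tagged tap obeys $a_{n+1,i}=a_{n,i}^\circ+e_n\xi_n^{(j)}$ from its tagging time on. The $\xi_n^{(j)}$ are i.i.d. standard Gaussian and independent of $\mathcal G$. The tagging time and initial position are determined by $\mathcal G,\xi^{(1)},\dots,\xi^{(j-1)}$.*

*(b) Every event $E$ of these steps on which $\max\|v_n\|\le2B$ satisfies*
$$\mathbb P(E)\le e^{32\tau K}\mathbb Q(E)^{1/2}+Ce^{-cK}.$$

With Lemma 4, we show that the difference cannot linger far below its balance level.

**Lemma 5.** *Suppose there are at least $\alpha L$ zero taps, and fix $C_1$. There is $c_0>0$ with the following property. If $1/c_0\le N\le c_0\Lambda^2$, then, from any state at a time $\ge1$, the probability that*
$$\max\|v_n\|\le2B,\qquad \min\|u_n\|^2\ge N/C_1,\qquad \sum d_n^2\le C_1NL \tag{6}$$
*hold over the next $2L$ steps is at most $Ce^{-cN}$.*

These lemmas are proved in Appendices C–E.

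*Proof of Theorem 1(ii).* The lattice condition gives $\Psi_0\ge2\beta^2\Lambda^2/\eta^2$. Take $N=c'\Lambda^2$ with $c'$ so small that $\Psi_0>N$, $N\le\delta L$ and $c'\le c_0$, where $C_1$ is specified below. We may assume that $\Lambda$ is large, since otherwise the claim is void for a suitable $C$.

Consider the first $Le^{cN}$ steps, with $c$ small. By a union bound, the following hold w.o.p. throughout:

- both runs stay within $2B$ of $w^\star$, by (5), so that $\|u_n\|\le L^3$;
- the implication of Lemma 3 holds, and $g_n^2\le L/20$;
- any $3L+1$ consecutive values of $g_n^2$ sum to at most $4L$.

Suppose that $\Psi_n$ falls below $e^{-80}N$. By Lemma 3 and $1-y\ge e^{-2y}$ on $[0,1/2]$, it lies in $[e^{-80}N,N]$ for $3L+1$ consecutive times after its last previous value above $N$. These times contain a window $[kL,(k+2)L]$ with $k\ge1$.

On this window $\|u_n\|^2\ge e^{-80}N/5$, and summing Lemma 3 gives $\eta^2\sum d_n^2\le82NL$. Hence (6) holds with $C_1$ depending only on $\eta$. By Lemma 5 and a union bound over the $e^{cN}$ windows, this has probability at most $Ce^{-cN}$.

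Otherwise $\|u_n\|\ge c\Lambda>1$ throughout. Since $\rho\Lambda=\eta\lambda^2$, both conclusions follow. ∎

### E. Upper bound

**Lemma 6.** *There are $q\in(0,1)$ and $\delta_0>0$ with the following property. Suppose that $\|v_0\|\le B+1$ and $\|u_0\|,\|t_0\|\le U$. Let $\mathcal D$ be the event that $\|v_L\|\le B$ and $\|u_L\|,\|t_L\|\le qU$. Put $\theta=\Lambda U+(\Lambda U)^{2/3}$.*

*(a) $\mathbb P(\mathcal D^c)\le C\theta/\max(1,U^2)+e^{-c\sqrt L}$.*

*(b) If $\Lambda U\le\delta_0L$, then $\mathbb P(\mathcal D)\ge e^{-C(1+\Lambda U)}$.*

*(c) Fix $C_2$. If $U\le C_2\Lambda$ and $\|v_0\|\le B$, then, with probability at least $e^{-CL}$, the state at time $2$ satisfies the hypotheses with $\delta_0L/\Lambda$ in place of $U$.*

See Appendix F.

*Proof of Theorem 1(i).* Let $W=\|w-w^\star\|^2+\|w'-w^\star\|^2$. If $W\le B^2$, we may start Lemma 6 with $U=CL^2$. We apply it repeatedly, in four stages.

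1. Use (a) until $U\le C_2\Lambda$. For large $C_2$, the failure probabilities sum to at most $1/2$.
2. If $\Lambda U>\delta_0L$, use (c). In this case $L\le C\Lambda^2$.
3. Use (b) until $\Lambda U$ is below a small constant. Summing a geometric series shows that this succeeds with probability at least $e^{-C\Lambda^2}$.
4. Use (a) until $U\le L^{-10}$. The failure probabilities again sum to at most $1/2$.

Thus the set $\mathcal A=\{\|u\|,\|t\|\le L^{-10}\}$ is reached within $H=CL\log L$ steps with probability at least $p=e^{-C\Lambda^2}$.

By (2), the expected change of $W$ over $H$ steps is at most $-W/2+C$. For large $B$, this is at most $-1$ when $W>B^2$. The expected number of periods of length $H$ that start with $W\le B^2$ before $\mathcal A$ is reached is at most $1/p$. By optional stopping, the expected hitting time of $\mathcal A$ from any state is therefore at most $H(W+C/p)$.

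Now start in $\mathcal A$, so that $s_0=0$. Until the first kick, $u_n$ equals the solution of $\bar u_{n+1}=(I-\mu x_nx_n^\top)\bar u_n$. The process $\|\bar u_n\|^2$ is a supermartingale with mean $m_n\le e^{-cn/L}L^{-20}$.

Given the regressor and the past, the error has unit variance. Hence, for $n\ge1$,
$$\mathbb P\{|a_{n,i}|\le b\}\le\mathbb E\min(1,b/|x_{n-1,i}|)\le C\sqrt b .$$
Taking $b=m_n^{2/5}$ bounds the probability of a first kick at time $n$ by $CLm_n^{1/5}$. These bounds sum to $O(L^{-2})$. So, with probability at least $1-1/L$, there is no further kick, $\|u_n\|\le1$ forever, and $u_n\to0$.

Markov's inequality for the hitting time gives the tail bound. Since $\mathcal A$ is visited infinitely often, Lévy's zero–one law gives the almost sure statement. ∎

## IV. Discussion

Under the hypotheses of Theorem 1(ii), the choice $\lambda=L^{-\zeta}$ with $1/2\le\zeta<1$ gives $\log T\asymp L^{2-2\zeta}$ with probability tending to one. Within the range A2, $T$ is polynomial in $L$ exactly when $\lambda=O(\sqrt{\log L}/L)$.

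The learning curves do not show this transition. The computation behind (2), applied to the difference between ZA-LMS and LMS from a common start, gives $\sup_n\mathbb E\|w_n-w_n^{\rm LMS}\|^2\le C\lambda^2L$. This tends to zero whenever $\lambda=o(L^{-1/2})$. The persistent difference in Theorem 1 is small compared with the weight error, so the result concerns reproducibility rather than accuracy.

The delay is caused by the subgradient step. If the LMS step is followed by soft thresholding instead, nonexpansiveness gives $\mathbb E\|w_n'-w_n\|^2\le(1-c/L)^n\|w_0'-w_0\|^2$ for every $\lambda$. In the range A2, that implementation forgets in $O(L\log L)$ steps.

## V. Conclusion

For white Gaussian regressors, sparse systems and initializations satisfying the lattice condition, we determined the exponent $\lambda^2L^2$ of the forgetting time of ZA-LMS up to constant factors, over the range $1/L\le\lambda\le\gamma/\sqrt L$. The constants were not optimized. Correlated or tapped-delay-line regressors and larger $\lambda$ are not covered.

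## Appendix A: Proof of Lemma 1

W.o.p. $\|x_n\|^2\le2L$ for all $n<4L$. Restricting $X_n$ to this event changes its conditional mean by $O(e^{-cL})$ and makes it uniformly subexponential. For the restricted variables and $|\vartheta|\le cK$,
$$\mathbb E_ne^{\vartheta\omega_n(X_n-\mathbb E_nX_n)}\le e^{C\vartheta^2\omega_n^2}.$$
Since $\sum\omega_n^2\le C/K$, the supermartingale maximal inequality, with $|\vartheta|$ a small multiple of $K$, concludes. ∎

## Appendix B: Proof of Lemma 2

Let $\zeta_n$ be $g_n$ standardized. Enlarging the probability space if needed, write $x_n=\zeta_nr_n+(I-r_nr_n^\top)^{1/2}\xi_n$, with $\xi_n$ standard Gaussian and independent of $(\mathcal F_n,g_n)$. Thus $x_n=\xi_n+G_nr_n$, where $G_n$ is conditionally centered Gaussian with variance at most $2$. The terms $G_nr_n$ contribute at most $\chi\sum|g_nG_n|\le\chi\sqrt{3Sm}$ in norm, w.o.p.

View $\xi_n$ as a Brownian increment over $[n,n+1]$, and number the coordinates in order of first use. The remaining sums are then values of $K$ orthogonal continuous martingales with brackets at most $\sum g_n^2$. By Knight's theorem [10, Ch. V], such martingales are independent Brownian motions evaluated at their brackets. The squared maxima of $K$ independent Brownian motions on $[0,S]$ sum to at most $CSK$ with probability at least $1-e^{-K}$. ∎

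## Appendix C: Proof of Lemma 3

Drop the index $n$. W.o.p. the following hold, for a small absolute $\delta'$:

- $0.9L\le\|x\|^2\le2L$, and any $\delta'L$ of the $x_i^2$ sum to at most $L/10$;
- $\mathrm{dist}(t-hx,2\mathbb Z^L)\ge c\min(|h|,1)\sqrt L$ whenever $1/L\le|h|\le L^3$.

For the second claim, fix $h$. Each coordinate is within $\varepsilon\min(|h|,1)$ of $2\mathbb Z$ with probability at most $C\varepsilon$, independently. For small $\varepsilon$, at least half of them are not, except with probability $e^{-L}$. A union bound over a grid of mesh $L^{-2}$ completes the argument.

Take $h=\mu d$ and $\psi(y)=1-\cos\pi y$, so that $\Psi_{n+1}=\sum\psi(t_i-hx_i)$. If $\Psi_{n+1}\le N\le\delta L$, then $|h|\le C\sqrt{N/L}$ and $\|hx\|^2\le CN$.

Hence all but $CN\le\delta'L$ of the segments $[t_i,t_i-hx_i]$ stay within $1/3$ of $2\mathbb Z$, where $\psi''\ge\pi^2/2$. Elsewhere $\psi''\ge-\pi^2$. Taylor's formula gives
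$$\Psi_{n+1}\ge\Psi_n-h\,\psi'(t)^\top x+h^2L\ge\Psi_n-\frac{(\psi'(t)^\top x)^2}{2L}+\frac{h^2L}{2}.$$
Finally, $\|\psi'(t)\|^2\le2\pi^2\Psi_n$. ∎

## Appendix D: Proof of Lemma 4

Let $J_n$ be the set of taps tagged by time $n$. Form $\tilde x_n$ from $x_n$ by replacing the entries in $J_n$ with fresh standard Gaussians. Define an auxiliary filter by
$$\tilde a_0=a_0,\qquad \tilde a_{n+1}=\tilde a_n^\circ+e_n\tilde x_n,\qquad \tilde v_n=\mu\tilde a_n-w^\star .$$
It agrees with the true filter outside $J_n$.

Given the past and $(x_n,\tilde x_n)$, the error has law $\mathcal N(-x_n^\top v_n,1)$ under $\mathbb P$. Define $\mathbb Q$ by replacing this law with $\mathcal N(-\tilde x_n^\top\tilde v_n,1)$. Under $\mathbb Q$, the auxiliary filter is an ordinary ZA-LMS driven by i.i.d. data, and $e_n$ is its error. Let $\mathcal G$ be generated by those data. The tagged entries of $x_n$ can be drawn from independent arrays $\xi^{(j)}$, which proves (a).

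For (b), stop when the restriction of $v_n$ or $\tilde v_n$ to $J_n$ first has norm above $4\sqrt{K/L}$. Under $\mathbb P$, while $\|v_n\|\le2B$, the sum of the $e_n^2$ is at most $C\tau L$ w.o.p.

Apply Lemma 2 to $x_n$ and to $\tilde x_n$, with $g_n=e_n$, $D_n$ the projection onto $J_n$, and $\chi=4\sqrt{K/L}$. The initial positions, the attraction and the noise together give norms at most $(2+2\gamma\tau+C\sqrt\tau)\sqrt{K/L}$. For small $\tau_0$, stopping on $E$ therefore has probability at most $Ce^{-cK}$.

Before stopping, $h=x_n^\top v_n-\tilde x_n^\top\tilde v_n$ is conditionally centered Gaussian with variance at most $32K/L\le1/4$. The one-step likelihood ratio thus has second moment $\mathbb E_ne^{h^2}\le e^{64K/L}$ under $\mathbb Q$. The Cauchy–Schwarz inequality gives (b). ∎

## Appendix E: Proof of Lemma 5

We work on the event (6) and discard events of probability $Ce^{-cN}$. Constants are chosen in the order $\tau,A,\tau_1,f,c_0$. Put $M=AN$ and $\phi=\sqrt{N/L}$. The last choice makes $\phi$, $1/N$, $M/L$ and $\lambda\sqrt N$ as small as needed.

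W.o.p. $\sum_{n<L}d_n^2/\|u_n\|^2\ge L/2$. So there is a first time $n\le L$ with $\|u_n\|^2\le2C_1N$. Restart the clock there and consider the next $2\tau L$ steps, where $2\tau\le\min(\tau_0,1)$.

Lemma 2 gives $\|\bar Y_n\|^2\le CN$, and (4) gives $\|u_n\|^2\le CL$. Consequently,
$$\omega_n:=\frac{\|u_n\|^2}{NL}\in\Big[\frac cL,\frac CN\Big],\qquad \sum\omega_n\le C. \tag{7}$$
The bound on the sum follows from (6) and Lemma 1 with $X_n=d_n^2/\|u_n\|^2$, stopped when the sum first exceeds $C_1+1$.

At each time $n\le\tau L$, *mark* the first unmarked zero tap with $|a_{n,i}|\le2$ and $|t_{n,i}|\ge1$, if there is one. Stop marking after $M$ marks. We show that both $M$ marks and fewer than $M$ marks are unlikely.

**Step 1: $M$ marks are unlikely.** Since $\kappa_n\ge1$, a Chernoff bound gives
$$\mathbb P\Big\{\sum_{j<l}e_{n+j}^2\le\varepsilon l\ \Big|\ \mathcal F_n\Big\}\le\varepsilon_1^l,\qquad \varepsilon_1=C\sqrt\varepsilon .$$
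Call a mark at time $n$ *irregular* if this event occurs for some $l\le\tau L$.

Any $j$ prescribed marks are all irregular with probability at most $(2\varepsilon_1)^j$. Indeed, reveal the first such $l$ for the first of them. At most $l$ marks fall in $[n,n+l)$, so induction from time $n+l$ gives the bound $\sum_{l\ge1}\varepsilon_1^l(2\varepsilon_1)^{j-l}=(2\varepsilon_1)^j$. For a small absolute $\varepsilon$, a union bound shows that at most $M/4$ marks are irregular, except with probability $e^{-M}$.

Tag the taps as they are marked, and condition as in Lemma 4(a). Kill a marked tap when it next enters $I=[-3\lambda,3\lambda]$. Outside $I$, the map $a\mapsto a^\circ$ is injective and preserves Lebesgue measure.

We use Riesz's inequality [11, Ch. 3]: for nonnegative functions, $\int f(g*h)\le\int f^*(g^**h^*)$, where stars denote symmetric decreasing rearrangements. It shows inductively that, $l$ steps after marking, the killed walk gives any set no more mass than $\mathcal N(0,\sum_{j<l}e_{n+j}^2)$ gives the centered interval of the same measure. A regularly marked tap therefore enters $I$ within $\tau L$ steps with conditional probability at most
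$$\sum_{l\le\tau L}\frac{3\lambda}{\sqrt{\varepsilon l}}\le6\gamma\sqrt{\tau/\varepsilon}=:p_0 .$$
The $\mathbb Q$-probability that $M/4$ of them do so is at most $2^Mp_0^{M/4}$. For small $\tau$, Lemma 4(b) bounds the $\mathbb P$-probability by $Ce^{-cM}$. Thus, if there are $M$ marks, at least $M/2$ marked taps avoid $I$ for $\tau L$ steps.

All but $CN$ taps satisfy $|u_{0,i}|+\bar Y_{2\tau L,i}\le1/2$. For these, (1) shows that $u_{n,i}$ stays within $1/2$ of $\{0,\pm2\}$, so they can be kicked only inside $I$. If such a tap is marked and then avoids $I$, it keeps $|u_{n,i}|\ge3/2$. Hence $\sum\|u_n\|^2\ge(M/2-CN)\tau L$, which contradicts (7) for large $A$.

**Step 2: many taps are near zero with a small positive offset.** Let $m=\tau_1L$ with $\tau_1\le\tau/4$. We show that, for some $f>0$ and all $n\in[\tau L/2,\tau L]$, at least $fL$ zero taps satisfy
$$|a_{n,i}|\le\sqrt m,\qquad u_{n,i}\in[2\phi,4\phi]+2\mathbb Z. \tag{8}$$

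Put $y_{n,i}=(a_{n,i}/\sqrt L,\,u_{n,i}/\phi)$, with the second coordinate taken modulo $2/\phi$. We use a barrier function of the kind familiar from elliptic equations:
$$F(y)=(r^2-y_1^2)_+^k(r^2-y_2^2)_+^k,\qquad r=\sqrt{\tau_1}/2,\quad k\ge4 .$$
Define $V_n=L^{-1}\sum_iF(y_{n,i}-o_n)$, summing over zero taps. Since $\sum_i\|y_{0,i}\|^2\le CL$, the pigeonhole principle gives a bounded center $o_0$ with $V_0\ge c$. Move $o_n$ linearly to $(0,3)$ by time $\tau L/2$, and keep it there.

By (1), the increment of $y_{n,i}-o_n$ is $L^{-1/2}x_{n,i}p_n+O(1/L)$, where $p_n=(e_n,-\eta d_n/\sqrt N)$. The matrix $\Sigma=\mathbb E_np_np_n^\top$ has diagonal $(\kappa_n^2,\eta^2L\omega_n)$. Its squared correlation is at most $\|v_n\|^2/\kappa_n^2\le1-c$.

Put $\theta_j=-2y_j/(r^2-y_j^2)$. Where $F>0$, we have $\nabla F=kF\theta$ and $2/(r^2-y_j^2)\le\theta_j^2+4/r^2$. For a large enough fixed $k$, it follows that
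$$\frac{\mathrm{tr}(\Sigma\nabla^2F)}{F}\ge k^2\theta^\top\Sigma\theta-k\sum_j\Sigma_{jj}\Big(2\theta_j^2+\frac4{r^2}\Big)\ge c\|\theta\|^2-CL\omega_n. \tag{9}$$

Next,
$$b_i:=\mathbb E_n[x_{n,i}p_n]=-(v_{n,i},\,\eta u_{n,i}/\sqrt N),\qquad \mathbb E_n[x_{n,i}^2p_np_n^\top]=\Sigma+2b_ib_i^\top .$$
On the support of the barrier, $|v_{n,i}|\le C/\sqrt L$ and $|u_{n,i}|\le C\phi+u_{n,i}^2$. In the Taylor expansion of $\mathbb E_nV_{n+1}$, the terms are controlled as follows:

- drifts of size $O(1/L)$ are absorbed by (9);
- the drifts coming from $u_{n,i}^2$ contribute $O(\omega_n\phi)$;
- the terms $b_ib_i^\top$ and the remainder contribute $O(\omega_n^{3/2})$.

Therefore
$$\mathbb E_nV_{n+1}\ge(1-C\omega_n)V_n-C\omega_n(\phi+N^{-1/2}).$$
A first-order expansion shows that $(V_{n+1}-V_n)/\omega_n$ is tame. Apply Lemma 1 to the increments of $V_n\prod_{j<n}(1-C\omega_j)^{-1}$. By (7), $V_n\ge c$ throughout, with $c$ independent of $c_0$. This proves (8).

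**Step 3: the offsets persist.** Split $[\tau L/2,\tau L]$ into blocks of length $m$. One block satisfies
$$\sum\big(\omega_n+d_n^2/(NL)\big)\le C\tau_1, \tag{10}$$
with $C$ independent of $\tau_1$. There are boundedly many blocks, so by a union bound we may fix one and assume (10) on it.

Let $J$ consist of $K=fL$ taps satisfying (8) at its start $n_0$, decreasing $f$ so that $K\le L/128$. For $i\in J$, let $Z_{n,i}=(Y_{n,i}-Y_{n_0,i})/\phi$, frozen when it first leaves $[-1,1]$. Until then, $u_{n,i}\in[\phi,5\phi]+2\mathbb Z$.

Let $V_n'=L^{-1}\sum_{i\in J}\big((1+Z_{n,i}^2)^{1/2}-1\big)$. Using $|u_{n,i}|\le5\phi+u_{n,i}^2$ for unfrozen taps, Taylor's formula gives
$$\mathbb E_n[V_{n+1}'-V_n']\le C\omega_n(f+\phi).$$
The increments divided by $\omega_n$ are tame. Since $\phi\le f$, Lemma 1 and (10) show that at most $C\tau_1K$ taps are frozen. Here $C$ is independent of $\tau_1$ and $f$.

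**Step 4: the taps visit zero at many different times.** Call $n$ *good* if $1\le|e_n|\le2$. W.o.p. the block contains at least $c_3m$ good times and satisfies $\sum e_n^2\le Cm$.

Choose a set $\mathcal T$ of $\ell=\varepsilon'K$ good times, as a function of the errors, with $\varepsilon'$ small. We require each to be preceded by $c_3m/2$ good times of the block, and consecutive ones to be at least $c_3m/(4\ell)$ good times apart.

Tag $J$ at time $n_0$, and condition on $\mathcal G$ under $\mathbb Q$. Each tap can be coupled with a driftless Gaussian walk $W_n$, with the same start and step variances $e_n^2$, so that $|a_{n,i}|\le|W_n|+\lambda$. Indeed, $|a^\circ|\le\max(|a|,\lambda)$, and $|y+e\xi|$ increases stochastically with $|y|$.

Fix $\mathcal T'\subset\mathcal T$ with $|\mathcal T'|\ge\ell/2$, and let $X=\#\{n\in\mathcal T':|W_n|\le1\}$. Gaussian density bounds give
$$\mathbb EX\ge c\ell/\sqrt m,\qquad \mathbb EX^2\le(1+C\ell/\sqrt m)\,\mathbb EX .$$
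By the Paley–Zygmund inequality, $X\ge c_2\ell/\sqrt m$ with probability at least $4c_2$. The constant $c_2$ is independent of $\tau_1$, $f$ and $\varepsilon'$.

By independence, at least $2c_2K$ taps have this many visits to $[-2,2]$ during $\mathcal T'$, except with $\mathbb Q$-probability $e^{-c_2K/2}$. For small $\varepsilon'$, a union bound over the $2^\ell$ subsets leaves $e^{-c_2K/4}$. For small $\tau_1$, Lemma 4(b) transfers the conclusion to $\mathbb P$.

Suppose now that there are fewer than $M$ marks. Removing the frozen and marked taps loses at most $c_2K$ taps. Each $\mathcal T'$ still receives at least $c_2^2K\ell/\sqrt m$ visits. Hence more than half of the times in $\mathcal T$ receive at least $c_2^2K/\sqrt m$ visits each.

Call a good time *ripe* if at least $c\sqrt L$ zero taps, not marked earlier, satisfy $|a_{n,i}|\le2$ and $u_{n,i}\in[\phi,5\phi]+2\mathbb Z$. We have shown that the block contains at least $cL$ ripe times, with $c$ independent of $c_0$.

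**Step 5: ripe times produce marks.** If no mark is made at a ripe time $n$, all these taps have $t_{n,i}\in[\phi,5\phi]$. Take $c\sqrt L$ of them, and call it a *hit* if one satisfies $-\lambda\phi/2<a_{n+1,i}<0$.

Given $\mathcal F_n$ and $e_n$, their regressors are Gaussian with mean $o(1)$ and covariance $I+o(1)$, since $|v_{n,i}|\le2\mu$. For each tap, a hit requires $x_{n,i}$ to lie in an interval of length comparable to $\lambda\phi$ inside $[-3,3]$. By Bonferroni's inequality, a hit has probability at least $c\lambda\sqrt N-C\lambda^2N\ge c'\lambda\sqrt N$.

At a hit, (10) gives $\mu|d_nx_{n,i}|\le C\sqrt{\tau_1}\phi\le\phi/2$. So $u_{n+1,i}\in[\phi/2,6\phi]$, the tap is kicked, and a mark is made at time $n+1$.

The number of ripe times with a mark or a hit can thus be compared with a binomial variable of mean $c\Lambda\sqrt N$. This mean is at least $4M$ for small $c_0$. So there are at least $2M$ such times, except with probability $e^{-M/2}$. Each mark accounts for at most two of them, which gives $M$ marks. Together with Step 1, this proves the lemma. ∎

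## Appendix F: Proof of Lemma 6

Let $\nu_n$ count the small kicks in $[1,n]$. Put $h(a)=\sqrt{1+a^2}$ and
$$\Delta_{n,i}=h''(a_{n,i})\min\big(1,(a_{n+1,i}-a_{n,i})^2\big).$$
Let $\sigma$ be the first $n\le L$ at which one of the following conditions fails, or $L$ if none does:

- **S1:** $\|v_n\|\le2B$, $\ \|u_n\|\le2U$, $\ \sum_i\max_{k\le n}t_{k,i}^2\le CU^2$, and $\sum_i\big(\sum_{k<n}\Delta_{k,i}\big)^2\le CL^2$.
- **S2:** $\nu_n\le\delta U^2$.
- **S3:** $\mu|d_kx_{k,i}|\le U/\sqrt L$ for all $k<n$ and all $i$.

Let $\mathcal E$ be the event that S2 holds at time $\sigma$, but either S1 fails there, or $\sigma=L$ and $\mathcal D$ fails. We claim that, for suitable $\delta$, $C$ and $q$,
$$\mathbb P(\mathcal E)\le Ce^{-cL}. \tag{11}$$

The bounds on $v_n$ follow from (5). We have $\mathbb E_0\|u_1\|^2\le(1+C/L)U^2$, so (3) and Lemma 1 give $\|u_n\|^2\le(e^{-cn/L}+C\delta)U^2$ w.o.p. Also $\|t_n\|^2\le\|u_n\|^2+4\nu_n$ for $n\ge1$. This gives the contraction in $\mathcal D$. The bound on the maxima follows from (4) and Lemma 2.

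For the last bound in S1, convexity gives a discrete form of Tanaka's formula:
$$c\sum_{k<n}\Delta_{k,i}\le|a_{n,i}-a_{0,i}|+\Big|\sum_{k<n}h'(a_{k,i})(a_{k+1,i}-a_{k,i})\Big| .$$
The attraction contributes at most $2\gamma\sqrt L$ per tap. Lemma 2 with $g_n=e_n$ bounds the rest by $CL$ in norm. This proves (11).

A single step $n<\sigma$ violates S3 with conditional probability at most $CLe^{-c\sqrt L}$.

**An occupation bound.** Call a law *admissible* if, for $n<\sigma$ and every $i$, the conditional density of $(e_n,x_{n,i})$ is at most four times its density under $\mathbb P$. That Gaussian density is at most $Ce^{-c(e^2+x^2)}$. The product $e_nx_{n,i}$ then has density at most $p(y)=C|y|^{-1/3}e^{-c|y|}$. Consequently $\mathbb E_n\Delta_{n,i}\ge c\,h''(a_{n,i})$, and Cauchy–Schwarz gives $p*p\le Ce^{-c|y|}$.

Define
$$b_{n,i}=\lambda\Big(|t_{n,i}|+\frac U{\sqrt L}\Big),\qquad b_{n,i}'=b_{n,i}+\frac{\lambda U}{\sqrt L},\qquad \pi_{n,i}(b)=\int_{|y+a_{n,i}^\circ|\le\min(b,1)}p(y)\,dy .$$
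For every admissible law,
$$\mathbb E\sum_{n<\sigma}\sum_i\pi_{n,i}(b_{n,i})\,\mathbf 1\{n=0\text{ or no small kick at }(n,i)\}\le C\theta. \tag{12}$$

Indeed, the term $n=0$ is at most $C\sum_ib_{0,i}^{2/3}\le C(\Lambda U)^{2/3}$ by Hölder's inequality. In the other nonzero terms, S3 gives $b_{n,i}\le b_{n-1,i}'$. The bound on $p*p$ gives
$$\mathbb E_{n-1}\pi_{n,i}(b_{n-1,i}')\le Cb_{n-1,i}'h''(a_{n-1,i})\le Cb_{n-1,i}'\,\mathbb E_{n-1}\Delta_{n-1,i}.$$
Finally, S1 and Cauchy–Schwarz give $\sum_{n<\sigma}\sum_ib_{n,i}'\Delta_{n,i}\le C\Lambda U$ pathwise. This proves (12).

**Part (a).** Let $\nu'$ count the small kicks at times $1\le n\le\sigma$ at which S3 holds. Such a kick at $(n+1,i)$ requires $|a_{n+1,i}|\le\min(2\lambda,b_{n,i})$. If there was a small kick at $(n,i)$, we bound its probability by $C\lambda^{2/3}\le1/2$. Otherwise we use (12).

Hence $\mathbb E\nu'\le C\theta+\mathbb E\nu'/2$. Since $\nu'$ is an integer, $\mathbb P\{\nu'>\delta U^2\}\le C\theta/\max(1,U^2)$. Together with (11) and the bound for S3, this proves (a).

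**Part (b).** Given $\mathcal F_n$ and $e_n$, the covariance of $x_n$ is $I-v_nv_n^\top/\kappa_n^2\succeq\kappa_n^{-2}I$. We may therefore write $x_n=x_n^{(0)}+\xi_n/\kappa_n$, with $\xi_n$ standard Gaussian and independent of $(e_n,x_n^{(0)})$.

Let $\vartheta=C_3\lambda U$ with $C_3$ large, and take $\delta_0$ so small that $\vartheta\le1/2$. Define a law $\mathbb Q'$ by modifying each step $n<\sigma$ as follows. First draw $(e_n,x_n^{(0)})$ conditioned on $|e_n|\ge\vartheta$. Then draw the $\xi_{n,i}$ independently, each conditioned on $|a_{n+1,i}|>b_{n,i}$.

The probability excluded for tap $i$ is at most $Cb_{n,i}/\vartheta\le1/2$, so $\mathbb Q'$ is admissible. These probabilities sum to at most $C\sqrt L/C_3$. The one-step density ratio is thus at most $2e^{C\sqrt L/C_3}$. For large $C_3$, S3 fails with $\mathbb Q'$-probability $o(1)$. As long as S3 holds, there are no kicks after time $0$.

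The relative entropy of step $n$ is at most $2\vartheta+4\sum_i\pi_{n,i}(b_{n,i})$. By (12), the total relative entropy $\mathcal H$ of $\mathbb Q'$ with respect to $\mathbb P$ is at most $C(1+\Lambda U)$. Every event satisfies
$$\mathbb Q'(E)\log\frac1{\mathbb P(E)}\le\mathcal H+\log2 .$$
With $E=\mathcal E$ and $\delta_0$ small, (11) gives $\mathbb Q'(\mathcal E)\le1/4$. Hence $\mathbb Q'(\mathcal D)\ge1/2$. The same inequality with $E=\mathcal D$ proves (b).

**Part (c).** Put $R=3+10\lambda U$, which is bounded. In the first step, require $e_0\in[R,R+1]$, and require each $x_{0,i}$ to have modulus in $[1,2]$ and the sign of $a_{0,i}^\circ$ (either sign if this is zero). Then $|a_{1,i}|\ge R$ and $\|u_1\|\le9U$, so there is no kick.

If $u_1=0$ the runs have merged, and any unit vector may replace $u_1/\|u_1\|$ below. In the second step, require
$$\big\|x_1-\mu^{-1/2}u_1/\|u_1\|\big\|\le\varepsilon\sqrt L,\qquad |e_1|\le1/\|x_1\| .$$
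Then $\|u_2\|\le C\varepsilon U$ and $|a_{2,i}|\ge R-2$, so again there is no kick. Since $U\le C_2\gamma^2L/\Lambda$, a small fixed $\varepsilon$ gives the required bound.

Both requirements have probability at least $e^{-CL}$, because $|x_n^\top v_n|\le C\sqrt L$ on them. They move $v_n$ by $O(L^{-1/2})$. ∎
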